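# Dual-Phase Power Allocation for a Multicarrier Relay System: Counterexamples and Short Proofs of Corrected Convergence Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit the alternating optimization (AO) algorithm of Ma, Liu and Hua for a multicarrier relay system with direct link. Its main convergence theorem asserts that every limit point is stationary for the joint source and relay problem. We show that this theorem is false, even for one subcarrier with unit channel gains. The companion theorem on asymptotic optimality of AO for large relay power is also false as stated. We then give short, self-contained proofs of corrected statements. Every limit point of AO is optimal in the relay gains, and also in the source powers unless the relay spends its whole budget on noise. With one additional convex step per iteration, and for costs of finite slope at zero SNR, every limit point is stationary with respect to the signal amplitudes. This is ordinary stationarity when all source powers are positive. Finally, from suitable explicit initial points, AO attains the claimed asymptotic rates for large relay power and for large source-relay gain.

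**Index Terms**—Alternating optimization, coupled constraints, multicarrier relay system, power allocation, stationary point.

## I. INTRODUCTION

In a three-node relay system with a direct link, the source can gain by transmitting in both phases. Ma, Liu and Hua [1] formulated the resulting non-convex power allocation problem and proposed to optimize the relay gains and the source powers in turn. Their main guarantee [1, Th. 1] is that every limit point of this AO algorithm is stationary. They also state that, for a class of initial points, the optimality gap of AO is $O(1/P_r)$ as the relay budget $P_r$ grows [1, Th. 3].

The first guarantee is deduced from Grippo and Sciandrone [2], who treat a continuously differentiable cost on a Cartesian product of closed convex sets. Here the relay power constraint involves both blocks of variables, so the feasible set is not a product. This obstacle was noted for other relay networks in [3]. Under coupled constraints, the natural limits of best-response iterations are generalized Nash equilibria, as studied in [4]. We are not aware of an earlier counterexample to the theorems of [1].

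Our aim was to simplify the proof of the main guarantee. **It cannot be proved at full strength, because it is false.** We establish the following instead.

- **Counterexamples:** AO can stop at a non-stationary point when started from the uniform allocation used in [1]. Under the hypotheses of [1, Th. 3], its optimality gap can stay bounded away from zero.
- **Corrected Convergence Theorems:** Limit points of AO are optimal in each block, apart from the noise-only case mentioned above. An additional convex step restores stationarity, measured in amplitudes, for costs of finite slope at zero. This step uses the quadratic transform of Shen and Yu [5], and its analysis follows the upper-bound argument of Razaviyayn, Hong and Luo [6, Th. 1].
- **Asymptotic Optimality:** Both rates claimed in [1] hold from suitable initial points. We use the two convex relaxations of [1] and derive both rates from one convexity inequality.

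The proofs use no Lagrange multipliers, and no result of [1]–[6] is assumed.

Section II fixes the model, and Section III gives the counterexamples. Sections IV and V contain the corrected convergence and optimality results.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

There are $N$ subcarriers, $k=0,\dots,N-1$, and subcarrier $k$ of the first phase is paired with subcarrier $\bar k$ of the second. We abbreviate the positive channel amplitudes of [1] as

$$a_k=h_{1,k},\qquad b_k=h_{2,k},\qquad c_k=h_{3,\bar k},\qquad d_k=h_{1,\bar k}.$$

The source powers in the two phases are $p_k,q_k\ge0$, and the relay gain is $g_k\ge0$. Write $x=(p,q)$ and $z=(x,g)$. The SNR on subcarrier $k$ is

$$S_k(z)=a_k^2p_k+\frac{(b_kc_kg_k\sqrt{p_k}+d_k\sqrt{q_k})^2}{1+c_k^2g_k^2}.\tag{1}$$

The cost is $J(z)=F(S(z))$, which is one of

$$J_1=-\min_k S_k,\qquad J_2=\sum_k f_k(S_k).$$

Here $f_k'<0$ and $f_k''>0$ on $(0,\infty)$, and $f_k(0)$ is the limiting value, possibly $+\infty$. The capacity cost has $f_k(s)=-\frac1{2N}\log_2(1+s)$. In all cases $F$ is convex, nonincreasing in each argument, and continuous with values in $(-\infty,\infty]$.

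Given $P_s,P_r>0$, the joint problem is to minimize $J$ subject to

$$\sum_k(p_k+q_k)\le P_s,\tag{2}$$

$$R(x,g)\triangleq\sum_k g_k^2(1+b_k^2p_k)\le P_r.\tag{3}$$

The feasible set is compact, and the optimal value $J^*$ is finite.

Algorithm AO starts from a source allocation satisfying (2) and alternates two exact minimizations. The *relay step*, which comes first, minimizes over feasible $g$ with $x$ fixed. The *source step* minimizes over feasible $x$ with $g$ fixed. Neither step increases the cost.

A feasible point $\tilde z$ is *stationary* if

$$J(z)\ge J(\tilde z)-o(\|z-\tilde z\|)\quad\text{as feasible } z\to\tilde z.\tag{4}$$

Since (1) need not be differentiable where a power vanishes, we also use the distance $D(z,\tilde z)$ between the amplitude vectors $(\sqrt p,\sqrt q,g)$. We call $\tilde z$ *amplitude-stationary* if (4) holds with $D$ in place of the norm. This notion is weaker in general. When all $\tilde p_k,\tilde q_k$ are positive, the two notions coincide and are implied by the KKT conditions.

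Lagrange's identity $(u\tau+v)^2+(u-v\tau)^2=(1+\tau^2)(u^2+v^2)$ turns (1) into

$$S_k=(a_k^2+b_k^2)p_k+d_k^2q_k-\frac{(b_k\sqrt{p_k}-c_kd_kg_k\sqrt{q_k})^2}{1+c_k^2g_k^2}.\tag{5}$$

In particular, when $q_k>0$, the unique gain maximizing $S_k$ is $g_k^*=b_k\sqrt{p_k}/(c_kd_k\sqrt{q_k})$, as found in [1] by differentiation.

## III. FIXED POINTS OF THE AO ALGORITHM

Identity (5) provides a family of points from which AO cannot move.

**Proposition 1:** Let $a_k=c_k=d_k=1$ for all $k$. Let the cost be $J_1$, or $J_2$ with all $f_k$ equal. Suppose that $x$ and $\gamma,s>0$ satisfy

$$b_k\sqrt{p_k}=\gamma\sqrt{q_k},\qquad (1+b_k^2)p_k+q_k=s,\qquad\forall k,\tag{6}$$

and that (2) and (3) are equalities when all $g_k=\gamma$. Then this point is the unique solution of both steps. Hence AO started from $x$ stays there, with $S_k=s$ for all $k$.

The proof is in Appendix A.

### A. Failure of Stationarity

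**Theorem 1 (Counterexample to [1, Th. 1]):** Let $N\ge1$, let all channel amplitudes equal $1$, and let $P_s=P_r=2N$. Use $J_1$, or $J_2$ with all $f_k$ equal. From the uniform allocation, AO stays at $p_k=q_k=g_k=1$, and this point is not stationary.

The proof is in Appendix B. All powers are positive, so the point is neither amplitude-stationary nor a KKT point.

The cause is the coupling in (3). Moving source power into the first phase would improve the SNR, but it is feasible only if the relay gain falls at the same time. Neither step of AO can make both changes.

### B. Failure of Asymptotic Optimality

Let

$$\mathcal A=\{k:a_k^2+b_k^2>d_k^2\}.$$

The hypothesis of [1, Th. 3] is that the initial point has $p_k=O(1)$ and $q_k=O(1/P_r)$ on $\mathcal A$, with the two orders interchanged off $\mathcal A$. Its conclusion is that every limit point $\tilde z$ satisfies $J(\tilde z)-J^*=O(1/P_r)$.

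**Theorem 2 (Counterexamples to [1, Th. 3]):** In each case below there are fixed channels with $N=2$, a fixed $P_s$, and initial points satisfying this hypothesis, for which the stated bound holds.

1. For the capacity cost, $\liminf_{P_r\to\infty}(J(\tilde z)-J^*)\ge\frac14\log_2\frac{28}{25}$.
2. For $J_1$, with the relay step returning the smallest optimal gains as in [1, Algorithm 1], $\liminf_{P_r\to\infty}(J(\tilde z)-J^*)\ge\frac49$.

The proof is in Appendix C. In the first example the initial powers have exactly the prescribed orders, so reading $O$ as $\Theta$ does not rescue the claim. The gap in the original argument is [1, eq. (66)]. It compares the source step with an allocation that may violate (3) at the current gains.

## IV. CONVERGENCE ANALYSIS

### A. Using the Original Algorithm

The next theorem replaces [1, Th. 1] for the unmodified algorithm. Its first two parts form an equilibrium statement of the kind studied in [4].

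**Theorem 3 (Limit Points of Alg. AO):** For either cost and any initial allocation, every limit point $\tilde z=(\tilde x,\tilde g)$ of AO has the following properties.

1. The gains $\tilde g$ solve the relay step for $\tilde x$.
2. If $\sum_k\tilde g_k^2<P_r$, then $\tilde x$ solves the source step for $\tilde g$.
3. If $J=J_2$, $R(\tilde z)<P_r$, and each $f_k$ has finite slope at $S_k(\tilde z)$, then $\tilde z$ is stationary.

The proof is in Appendix D. The condition in part 2 fails only when the entire relay budget goes to amplified noise. Theorem 1 shows that $R(\tilde z)<P_r$ cannot be dropped from part 3.

### B. Using an Additional Joint Step

In this subsection the cost is $J_1$, or $J_2$ with every $f_k'(0)$ finite, which includes the capacity cost. We continue each $f_k$ along its tangent to negative arguments. Then $F$ is convex, nonincreasing and Lipschitz on $\mathbb R^N$.

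Following [5], define for $y\ge0$

$$T_k(z;y)=a_k^2p_k+2y_k(b_kc_kg_k\sqrt{p_k}+d_k\sqrt{q_k})-y_k^2(1+c_k^2g_k^2),$$

$$Y_k(z)=\frac{b_kc_kg_k\sqrt{p_k}+d_k\sqrt{q_k}}{1+c_k^2g_k^2}.$$

Completing the square gives

$$S_k(z)-T_k(z;y)=(1+c_k^2g_k^2)\,(y_k-Y_k(z))^2\ge0.\tag{7}$$

**Proposition 2:** For fixed $y\ge0$, a global minimizer of $F(T(z;y))$ over all feasible $z$ can be obtained from one convex program.

The proof is in Appendix E. This yields a step that moves the source and relay variables together.

---

**Algorithm AO+**

1. From the initial allocation, run a relay step and a source step to obtain $z^1$. Set $n=1$.
2. Minimize $F(T(z;Y(z^n)))$ over all feasible $z$.
3. From this minimizer, run a relay step and a source step to obtain $z^{n+1}$. Increase $n$ and return to Step 2.

---

**Theorem 4 (Limit Points of Alg. AO+):** Let the cost be $J_1$, or $J_2$ with every $f_k'(0)$ finite. For any initial allocation and every limit point $\tilde z$ of $(z^n)$, there is a constant $C$ such that

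$$J(z)\ge J(\tilde z)-C\,D(z,\tilde z)^2\quad\text{for all feasible } z.$$

Hence $\tilde z$ is amplitude-stationary, and it is stationary if all its source powers are positive.

The proof is in Appendix F.

## V. ASYMPTOTIC OPTIMALITY ANALYSIS

We return to the general costs of Section II. Both asymptotic regimes follow from one estimate.

**Lemma 1:** Let $U\ge0$ satisfy $F(U)\le J^*$. If $z$ is feasible and $S_k(z)\ge(1-\varepsilon)U_k$ for all $k$, where $0\le\varepsilon\le\frac12$, then

$$0\le J(z)-J^*\le2\varepsilon\,[F(U/2)-F(U)]<\infty.$$

The proof is in Appendix G.

### A. Large Relay Transmit Power

Let $m_k=\max(a_k^2+b_k^2,d_k^2)$. Let $P^\circ$ solve the convex problem of minimizing $F((m_kP_k)_k)$ over $P_k\ge0$ with $\sum_kP_k\le P_s$. Define $x^\circ$ by

$$(p_k^\circ,q_k^\circ)=\begin{cases}(P_k^\circ,0),&k\in\mathcal A,\\(0,P_k^\circ),&k\notin\mathcal A.\end{cases}$$

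**Theorem 5 (Asymptotic Optimality for Large $P_r$):** Let $P_r\to\infty$ with all other data fixed. Each of the following points is feasible and has cost $J^*+O(1/P_r)$.

1. The point $(x^\circ,g^\circ)$, where $(g_k^\circ)^2=P_r/[N(1+b_k^2P_k^\circ)]$ on $\mathcal A$ and $g_k^\circ=0$ off $\mathcal A$.
2. Every limit point of AO started from $x^\circ$.
3. Every limit point of AO started from an allocation with all $q_k>0$, with $q_k/p_k=O(1/P_r)$ on $\mathcal A$ and $p_k/q_k=O(1/P_r)$ off $\mathcal A$, provided that its peak gains satisfy
$$\sum_k(g_k^*)^2(1+b_k^2P_s)\le P_r.\tag{8}$$
For $J_1$ we also require the first relay step to return $g^*$, which is one of its optimal solutions.

The proof is in Appendix H. Part 1 is [1, Th. 2], after removing a factor $h_{2,k}^2$ from the numerator of [1, eq. (42)], where it can cause (3) to fail. Part 3 is a corrected form of [1, Th. 3]. For example, take $(p_k,q_k)=(P_s/(2N),K/P_r)$ on $\mathcal A$ and $(0,P_s/(2N))$ off $\mathcal A$. Then (8) holds for a sufficiently large constant $K$.

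### B. Large Source-Relay Channel Gain

Define the concave functions

$$V_k(p,q,\rho)=a_k^2p_k+(c_k\sqrt{\rho_k}+d_k\sqrt{q_k})^2.$$

Let $(p^\bullet,q^\bullet,\rho^\bullet)\ge0$ minimize $F(V)$ subject to (2) and $\sum_k\rho_k\le P_r$. Put $b=\min_kb_k$ and $\delta=\sqrt{N/P_s}\,/\,b$. For $\delta<1$, define $\hat z$ by

$$\hat p_k=(1-\delta)p_k^\bullet+\frac{\delta P_s}{N},\qquad \hat q_k=(1-\delta)q_k^\bullet,\qquad \hat g_k^2=\frac{(1-\delta)\rho_k^\bullet}{b_k^2\hat p_k}.$$

**Theorem 6 (Asymptotic Optimality for Large $b$):** Let $b\to\infty$ with all data other than the $b_k$ fixed. Then $\hat z$ is feasible and $J(\hat z)-J^*=O(1/b)$. The same bound holds for every limit point of AO started from $(\hat p,\hat q)$.

The proof is in Appendix I. This is the rate of [1, Th. 4 and eq. (48)]. Our point differs from the one in [1], and it satisfies both power constraints exactly rather than asymptotically.

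## VI. CONCLUSION

The relay power constraint couples the two blocks of the AO algorithm, and Theorems 1 and 3 of [1] fail as stated. Apart from the noise-only case, AO does guarantee optimality in each block separately. It also attains the claimed asymptotic rates from suitable initial points. For costs of finite slope at zero, one additional convex step guarantees amplitude-stationarity from any initial point. We have not shown that AO+ satisfies the stronger condition (4) at limit points where a source power vanishes.

## APPENDIX

### A. Proof of Proposition 1

Fix $x$. By (5) and (6), $S_k\le s$, with equality only when $g_k=\gamma$. These gains are feasible, so they are the unique solution of the relay step for either cost.

Now fix all $g_k=\gamma$, and let $x'$ be feasible with SNRs $S_k'$. Both constraints are equalities at $x$, so

$$\sum_k(p_k'+q_k')\le\sum_k(p_k+q_k),\qquad \sum_kb_k^2p_k'\le\sum_kb_k^2p_k.$$

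Adding these inequalities and using (5) gives

$$\sum_kS_k'\le\sum_k\left[(1+b_k^2)p_k'+q_k'\right]\le Ns.\tag{9}$$

Hence $F(S')\ge F(s,\dots,s)$, with equality only if all $S_k'=s$. For $J_1$ this holds because a minimum is at most the mean. For $J_2$ it follows from Jensen's inequality, since the common $f_k$ is strictly convex and strictly decreasing.

If all $S_k'=s$, then (9) is tight, so every subtracted square in (5) vanishes. Thus $x'$ satisfies (6). These equations have only one solution, so $x'=x$. ∎

### B. Proof of Theorem 1

The uniform allocation is $p_k=q_k=1$. Proposition 1 applies with $\gamma=1$ and $s=3$, so AO does not move. For $0\le t<1$, put

$$p_k=1+t,\qquad q_k=1-t,\qquad g_k=\sqrt{2/(2+t)}.$$

This point satisfies (2) and (3) with equality and lies within $O(t)$ of the fixed point. By (5),

$$S_k=3+t-\frac{(\sqrt{1+t}-g_k\sqrt{1-t})^2}{1+g_k^2}=3+t-O(t^2).$$

The derivative of the cost at $t=0$ is therefore $-1$ for $J_1$ and $\sum_kf_k'(3)<0$ for $J_2$. So (4) fails. ∎

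### C. Proof of Theorem 2

1\) Take $\bar k=k$, $a_k=c_k=d_k=1$, $(b_0^2,b_1^2)=(1,3)$ and $P_s=3$. Then $\mathcal A=\{0,1\}$. For $\gamma>0$, let

$$p_k=\frac{s}{1+b_k^2+b_k^2/\gamma^2},\qquad q_k=\frac{b_k^2p_k}{\gamma^2},\qquad P_r=\gamma^2\sum_k(1+b_k^2p_k),$$

where $s$ is chosen to make (2) an equality. As $\gamma\to\infty$, we have $s\to4$, $p\to(2,1)$ and $P_r/\gamma^2\to7$. Thus $p_k=\Theta(1)$ and $q_k=\Theta(1/P_r)$. By continuity, every large $P_r$ occurs.

By Proposition 1, AO stays at this point, whose cost tends to $-\frac14\log_2 25$. On the other hand, the point $p=(\frac32,\frac32)$, $q=0$, $g_k^2=P_r/8$ is feasible. Its SNRs tend to $(3,6)$, so its cost tends to $-\frac14\log_2 28$.

2\) Let the pairing swap the two subcarriers, with $h_{1,0}=2$ and $h_{1,1}=1$. Then $(a_0,d_0)=(2,1)$ and $(a_1,d_1)=(1,2)$. Take $b_k=c_k=1$ and $P_s=2$, so that $\mathcal A=\{0\}$. Start from $p_0=q_1=1$ and $q_0=p_1=0$. Then

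$$S_0=4+\frac{g_0^2}{1+g_0^2},\qquad S_1=\frac4{1+g_1^2}.$$

The best minimum SNR is $4$, so the relay step returns $g=0$. At $g=0$,

$$S_0+S_1=(4p_0+q_0)+(p_1+4q_1)\le8,$$

and only the initial allocation makes both SNRs at least $4$. Hence AO stays at cost $-4$ for every $P_r$.

The point with $p_0=\frac89$, $q_1=\frac{10}9$, $g_0^2=\frac9{17}P_r$ and all other variables zero is feasible. Its cost tends to $-\frac{40}9$. ∎

### D. Proof of Theorem 3

Let $z^m=(x^m,g^m)$ be the outputs of the successive steps. Their costs decrease to $J(\tilde z)$, by monotonicity and continuity. For each block, the minimization with the other block of $z^m$ fixed is solved by either $z^m$ or $z^{m+1}$. Therefore

$$J(x^m,g)\ge J(\tilde z),\qquad J(x,g^m)\ge J(\tilde z)\tag{10}$$

whenever the respective arguments are feasible. Below, $m\to\infty$ along a subsequence with $z^m\to\tilde z$, and $0<\theta<1$.

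1\) If $(\tilde x,g)$ is feasible, then $R(\tilde x,\theta g)\le\theta^2P_r<P_r$. So $(x^m,\theta g)$ is feasible for large $m$. Apply (10), let $m\to\infty$, and then let $\theta\to1$. This gives $J(\tilde x,g)\ge J(\tilde z)$.

2\) If $(x,\tilde g)$ is feasible, then

$$R(\theta x,\tilde g)=\theta R(x,\tilde g)+(1-\theta)\sum_k\tilde g_k^2<P_r.$$

So $(\theta x,g^m)$ is feasible for large $m$. The same two limits give $J(x,\tilde g)\ge J(\tilde z)$.

3\) Let $z=(x,g)$ be feasible and close to $\tilde z$. Since (3) is strict at $\tilde z$, both $(x,\tilde g)$ and $(\tilde x,g)$ are feasible. The gradient $\nabla_gJ$ is jointly continuous near $\tilde z$, so the mean value theorem gives

$$J(x,g)-J(x,\tilde g)=J(\tilde x,g)-J(\tilde z)+o(\|g-\tilde g\|).$$

Parts 1 and 2 now yield (4). ∎

### E. Proof of Proposition 2

In $T_k$, replace $g_k\sqrt{p_k}$ by $w_k$ and $g_k^2$ by $\nu_k$. The result,

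$$a_k^2p_k+2y_k(b_kc_kw_k+d_k\sqrt{q_k})-y_k^2(1+c_k^2\nu_k),$$

is concave in $(p,q,w,\nu)$, so $F$ of this vector is convex. Minimize it over nonnegative variables subject to (2) and

$$\sum_k(\nu_k+b_k^2w_k^2)\le P_r,\qquad w_k\le\sqrt{p_k\nu_k},\quad\forall k.$$

This set is compact and convex, and it contains the image of every feasible $z$.

Given a minimizer, put $g_k=w_k/\sqrt{p_k}$, or $g_k=0$ if $p_k=0$. Then $g_k\sqrt{p_k}=w_k$ and $g_k^2\le\nu_k$. So the resulting $z$ is feasible and no $T_k$ has decreased. Hence $z$ is a global minimizer. ∎

### F. Proof of Theorem 4

By (7), $J(z)\le F(T(z;y))$, with equality at $y=Y(z)$. Step 3 does not increase the cost, so

$$J(z^{n+1})\le F(T(z;Y(z^n)))\quad\text{for all feasible }z.$$

Taking $z=z^n$ shows that $J(z^n)$ is nonincreasing, so it tends to $J(\tilde z)$. Passing to a subsequence with $z^n\to\tilde z$ gives

$$J(\tilde z)\le F(T(z;Y(\tilde z)))\le J(z)+C_1\|Y(z)-Y(\tilde z)\|^2.$$

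The last inequality uses (7), the Lipschitz continuity of $F$, and $g_k^2\le P_r$. Finally, $Y$ is a smooth function of the amplitudes $(\sqrt p,\sqrt q,g)$, which are bounded. Hence $\|Y(z)-Y(\tilde z)\|\le C_2D(z,\tilde z)$. ∎

### G. Proof of Lemma 1

Since $(1-\varepsilon)U=(1-2\varepsilon)U+2\varepsilon(U/2)$, monotonicity and convexity give

$$J(z)\le F((1-\varepsilon)U)\le F(U)+2\varepsilon[F(U/2)-F(U)].$$

Now use $F(U)\le J^*\le J(z)$. The value $F(U/2)$ is finite because $F(U)$ is finite and the two vectors have the same zero entries. ∎

### H. Proof of Theorem 5

Put $U_k=m_kP_k^\circ$, which does not depend on $P_r$. By (5), every feasible point has $S_k\le m_k(p_k+q_k)$, so $F(U)\le J^*$. By (1), for any $g$,

$$S_k(x^\circ,g)\ge\begin{cases}\left(1-\dfrac1{1+c_k^2g_k^2}\right)U_k,&k\in\mathcal A,\\[2mm](1-c_k^2g_k^2)\,U_k,&k\notin\mathcal A.\end{cases}\tag{11}$$

1\) Each subcarrier uses relay power at most $P_r/N$, so the point is feasible. By (11), Lemma 1 applies with $\varepsilon=O(1/P_r)$.

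2\) The first relay step attains a cost at most $J(x^\circ,g^\circ)$, and later steps do not increase it.

3\) By (8), the gains $g^*$ are feasible with every source allocation satisfying (2). They maximize all SNRs of the initial allocation at once, so they solve the first relay step. For $J_2$ this solution is unique, and for $J_1$ it is chosen by assumption.

The following source step therefore attains a cost at most $J(x^\circ,g^*)$. The quantity $(c_kg_k^*)^2=b_k^2p_k/(d_k^2q_k)$ is $\Omega(P_r)$ on $\mathcal A$ and $O(1/P_r)$ off $\mathcal A$. So (11) and Lemma 1 give $J(x^\circ,g^*)-J^*=O(1/P_r)$, and later steps preserve this bound. ∎

### I. Proof of Theorem 6

Put $U=V(p^\bullet,q^\bullet,\rho^\bullet)$, which does not depend on the $b_k$. For any feasible $z$, the numbers $\rho_k=b_k^2g_k^2p_k$ sum to at most $P_r$, and dropping the denominator in (1) gives $S_k\le V_k(p,q,\rho)$. Hence $F(U)\le J^*$.

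The point $\hat z$ satisfies (2) by construction. Since $b_k^2\hat p_k\ge b^2\delta P_s/N=1/\delta$, we have $\hat g_k^2\le\delta\rho_k^\bullet$. Therefore

$$\hat g_k^2(1+b_k^2\hat p_k)\le\delta\rho_k^\bullet+(1-\delta)\rho_k^\bullet=\rho_k^\bullet,$$

so (3) holds as well. Substitution in (1) gives

$$S_k(\hat z)\ge\frac{(1-\delta)U_k}{1+c_k^2P_r\delta}\ge\left[1-(1+c_k^2P_r)\delta\right]U_k.$$

Lemma 1 applies with $\varepsilon=O(1/b)$. From $(\hat p,\hat q)$, the first relay step attains a cost at most $J(\hat z)$, and later steps do not increase it. ∎

## REFERENCES

[1] Y. Ma, A. Liu, and Y. Hua, "A dual-phase power allocation scheme for multicarrier relay system with direct link," *IEEE Trans. Signal Process.*, vol. 62, no. 1, Jan. 2014.

[2] L. Grippo and M. Sciandrone, "On the convergence of the block nonlinear Gauss–Seidel method under convex constraints," *Oper. Res. Lett.*, vol. 26, no. 3, pp. 127–136, 2000.

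[3] K. T. Truong, P. Sartori, and R. W. Heath, Jr., "Cooperative algorithms for MIMO amplify-and-forward relay networks," arXiv:1112.4553, 2011.

[4] F. Facchinei, V. Piccialli, and M. Sciandrone, "Decomposition algorithms for generalized potential games," *Comput. Optim. Appl.*, vol. 50, no. 2, pp. 237–262, 2011.

[5] K. Shen and W. Yu, "Fractional programming for communication systems—Part I: Power control and beamforming," arXiv:1802.10192, 2018.

[6] M. Razaviyayn, M. Hong, and Z.-Q. Luo, "A unified convergence analysis of block successive minimization methods for nonsmooth optimization," arXiv:1209.2385, 2012.
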